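# ASYMPTOTIC NORMALITY FOR LASSO-TYPE NEURAL NETWORK ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A wide ReLU network with one hidden layer, fitted by least squares with weight decay, is a Lasso estimator over a continuum of nearly collinear covariates. We find the limiting distribution of its global minimizer. The inputs have fixed dimension $d\ge2$ and a continuous positive density on a convex body, the errors are sub-Gaussian, and the regression function is any fixed function of finite variation norm. The penalty has the order that yields the minimax squared error $n^{-(d+3)/(2d+3)}$. The normalized error at $x$ is then asymptotically normal with mean zero and positive variance, the convergence holding in measure with respect to $x$. The variance is determined by a convex problem driven by white noise, which also gives the exact limit of the normalized squared error. Sample splitting gives confidence intervals, valid in the same sense, without undersmoothing or bias correction. The results extend to positive integer powers of the ReLU.

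*Key words and phrases.* Lasso, weight decay, neural network, nearly singular design, Radon transform, stochastic homogenization.

**1. Introduction.** Let i.i.d. pairs $(x_1,Y_1),\dots,(x_n,Y_n)$ follow the regression model

$$Y_i=f(x_i)+\sigma(x_i)\varepsilon_i. \tag{1}$$

The following conditions are in force throughout. The $x_i$ lie in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior, where $d\ge2$ is fixed. Their density $\rho$ and the function $\sigma$ are continuous and positive on $\mathcal X$, and are set to 0 elsewhere. The $\varepsilon_i$ are independent of the $x_i$ and sub-Gaussian, with mean 0 and variance 1.

Fix an integer $m\ge1$ and a number $b_0>\max_{\mathcal X}|x|$. For $\theta=(w,b)$ in $\Theta=\{|w|=1,\ w_d\ge0,\ |b|\le b_0\}$, let $a_\theta(x)=(w\cdot x-b)_+^m/m!$. A *network* is a function on $\mathcal X$ of the form

$$\phi=q+\int_\Theta a_\theta\,\mu(d\theta), \tag{2}$$

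where $q$ is a polynomial of degree at most $m$ and $\mu$ is a finite signed measure. The restriction $w_d\ge0$ loses nothing, since $a_\theta$ and $a_{-\theta}$ agree up to a sign and a polynomial. Let $\mathscr B(\phi)$ be the class of measures that represent $\phi$. The variation norm $J(\phi)$ is the smallest total variation $\|\mu\|_1$ in this class. Our only assumption on $f$ is that it is a network.

We study the estimator $\hat f_n$ that minimizes

$$\sum_{i=1}^n(Y_i-\phi(x_i))^2+\lambda_nJ(\phi). \tag{3}$$

For $m=1$, this is equivalent to fitting $q(x)+\sum_jv_j(w_j\cdot x-b_j)_+$, with at least $n$ hidden units and unconstrained weights, under the weight decay penalty $\frac12\lambda_n\sum_j(v_j^2+|w_j|^2)$ [Parhi and Nowak (2023)]. The minimizer need not be unique. We allow $\hat f_n$ to be any measurable choice whose criterion is within $o_p(\lambda_n)$ of the minimum.

Put

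$$k=m+\frac{d+1}2,\qquad h=n^{-1/(2k+d)},\qquad r=r_n=h^k, \tag{4}$$

so that $nr^2=h^{-d}$. The tuning parameter, which may depend on the data, is assumed to satisfy

$$\lambda_nh^d\to_p\lambda_0\in(0,\infty). \tag{5}$$

Our main result says that there is a function $s$, positive almost everywhere, such that

$$r_n^{-1}\big(\hat f_n(x)-f(x)\big)\to_dN\big(0,s^2(x)\big)\quad\text{in measure with respect to }x.$$

The meaning is that the distance between the two laws, integrated over $x$, tends to 0. The result therefore describes the error at a new input drawn from $\rho$.

Knight and Fu (2000) obtained the limit of the Lasso with finitely many covariates as the minimizer of a random convex function. That limit is in general biased and non-normal, and this makes standard errors difficult to obtain. They also considered nearly singular and singular designs. Criterion (3) is an extreme instance of both: neighboring $a_\theta$ are almost collinear, and $\mathscr B(f)$ is infinite dimensional. We again obtain a limiting convex problem, and its solution is again a nonlinear function of the noise. However, a fitted value adds up contributions from all the hyperplanes through $x$, and this restores normality.

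Earlier work on (3) and its variants concerns rates. The minimax squared error over balls of $J$ has order $r_n^2$. Following Bach (2017), upper bounds matching it up to logarithms were given by Parhi and Nowak (2023), Yang and Zhou (2024) and Li, Liu and Shi (2026). Normal limits are known for networks of fixed width [White (1989)], for smooth functionals of sieve estimators [Chen and White (1999)], and for networks whose hidden weights are drawn at random and not trained [Ballarin, Gonon and Grigoryeva (2026)]. Kuzborskij and Abbasi Yadkori (2025) give nonasymptotic pointwise bounds for regularized nonlinear least squares.

For other dictionaries, pointwise limits are available for univariate total variation denoising, which corresponds to $d=1$ and $m=0$ [Mammen and van de Geer (1997); see also arXiv:2612.47023 and arXiv:2612.50448]. Van der Laan (2023) studies pointwise normality for a Lasso over tensor product splines. We know of no earlier limiting distribution for the fitted values of (3) when $d\ge2$.

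Several ideas in the proof are borrowed. The link between $J$ and the Radon transform is due to Ongie, Willett, Soudry and Srebro (2020). Rapidly oscillating random fields are handled as in stochastic homogenization [Bourgeat, Mikelić and Wright (1994); Neukamm and Varga (2018)], and their energy is resolved by direction as in Tartar (1990). The use of an $L^2$ isometry to prove a central limit theorem at most points, without mixing rates, is in the spirit of Peligrad and Wu (2010).

Section 2 describes the limit and states the main theorem, which is proved in Sections 3 and 4. Section 5 treats standard errors, and Section 6 discusses the scope of the results. The empirical process estimates are in the Appendix.

**2. Limiting distributions.** Write $\|g\|_n$ and $\|g\|_\rho$ for the $L^2$ norms under the empirical and true laws of the inputs. With $\phi=f+rg$, criterion (3) equals a constant plus $h^{-d}V_n(g)$, where

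$$V_n(g)=\|g\|_n^2-2N_n(g)+\lambda_nh^dJ(f+rg),\qquad N_n(g)=\frac{h^{d/2}}{\sqrt n}\sum_{i=1}^n\sigma(x_i)\varepsilon_ig(x_i). \tag{6}$$

Thus $\hat g_n=(\hat f_n-f)/r$ minimizes $V_n$ up to $o_p(1)$. Its limit will be described by attaching a stationary random field to each hyperplane.

Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $z=(\alpha,\beta)\in\mathbb R^{d-1}\times\mathbb R$ stand for the hyperplane $t=\alpha\cdot y+\beta$. The corresponding hidden unit is

$$a_z(x)=\nu(z)\,(t-\alpha\cdot y-\beta)_+^m/m!,\qquad\nu(z)=(1+|\alpha|^2)^{-m/2}.$$

Let $\mathcal Z$ be the set of $z$ whose hyperplane meets the interior of $\mathcal X$. We regard it also as an open subset of $\Theta$. For a measure $\mu$ on $\Theta$, let $\mu'$ be the Lebesgue density of its absolutely continuous part on $\mathcal Z$, and let $\mu^s$ be the rest of $\mu$.

Frequencies dual to $z$ are written $\xi=(\eta,\omega)$, and $c(D)$ is the linear filter with transfer function $c(\xi)$. A function $\psi$ of $x$ defines, for each $z$, the transfer function

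$$\psi_z(\eta,\omega)=\psi\big(\eta/\omega,\ \alpha\cdot\eta/\omega+\beta\big).$$

Thus a direction in frequency space corresponds to a point of the hyperplane $z$.

Let $W$ be Gaussian white noise on $\mathbb R^d$. Let $H$ be the Hilbert space of centered, square integrable functions of $W$, and let $\tau_zF$ denote $F$ evaluated at $W(\cdot+z)$. For $F\in H$, the stationary field $z\mapsto\tau_zF$ has a spectral density $S_F$, normalized so that $\int S_F=EF^2$. (A density exists because variables depending on $W$ in a bounded set are dense in $H$.)

We write $c(D)F$ for the value at the origin of the filtered field; its spectral density is $|c|^2S_F$. For $c\in L^2$, the variable $c(D)W\in H$ is defined likewise and has spectral density $(2\pi)^{-d}|c|^2$. Let $H_0$ consist of those $F\in H$ whose spectrum is a compact subset of $\{\omega\ne0\}$.

Let $\mathcal K=L^2(\mathbb R^d;H)$, with elements $G=(G_z)$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in both $H$ and $\mathcal K$. For bounded $\psi$, put $(\psi^\#G)_z=\psi_z(D)G_z$. Define

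$$\Gamma_G(y,t)=\iint S_{G_{(\alpha,\,t-\alpha\cdot y)}}(\omega y,\omega)\,|\omega|^{d-1}\,d\omega\,d\alpha. \tag{7}$$

A change of variables gives $\int\psi\,\Gamma_G\,dx=\langle\psi^\#G,G\rangle$. Since $\Gamma_G$ is a nonnegative quadratic form in $G$, we also have $\int(\Gamma_G^{1/2}-\Gamma_{G'}^{1/2})^2\le\|G-G'\|^2$.

Call $F\in\mathcal K$ *admissible* if it vanishes outside a compact subset of $\mathcal Z$ and the spectra of the $F_z$ lie in one compact subset of $\{\omega\ne0\}$. For such $F$, set $(TF)_z=c_z(D)F_z$, where

$$c_z=\nu(z)\sqrt{\rho_z}\,c_*,\qquad c_*(\xi)=\frac1{(i\omega)^{m+1}\Lambda(\xi)},\qquad\Lambda(\xi)=\Big|\frac\omega{2\pi}\Big|^{(d-1)/2}.$$

Note that $c_z$ is homogeneous of degree $-k$. Define the truncated noise $W^A\in\mathcal K$ by

$$W^A_z=1_{\{|z|\le A\}}\,\big(\sigma_z1_{\{|\xi|\le A\}}\big)(D)W.$$

For admissible $F$, the number $\langle W^A,TF\rangle$ is the same for all large $A$; call it $L(F)$. The limiting objective function is

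$$V(\mu,F)=\|TF\|^2-2L(F)+\lambda_0\bar J(\mu,F),\qquad\bar J(\mu,F)=\|\mu^s\|_1+\int_{\mathcal Z}E|\mu'(z)+F_z|\,dz. \tag{8}$$

Let $V_*$ be its infimum over $\mu\in\mathscr B(f)$ and admissible $F$.

THEOREM 1. *Assume the conditions of Section* 1, *including* (5). *Then $V_*$ is finite, and $TF$ converges in $\mathcal K$ to the same limit $\widehat U$ along every minimizing sequence. The function $s^2=\Gamma_{\widehat U}/\rho$ is positive almost everywhere on $\mathcal X$, and the following hold.*

(a) *For every $p\ge1$, with $d_{BL}$ the bounded Lipschitz distance,*

$$\int_{\mathcal X^p}d_{BL}\Big(\operatorname{Law}\big(\hat g_n(x^{1}),\dots,\hat g_n(x^{p})\big),\ \bigotimes_{j=1}^pN\big(0,s^2(x^{j})\big)\Big)\,dx^{1}\cdots dx^{p}\to0.$$

(b) $r_n^{-2}\int(\hat f_n-f)^2\rho\,dx\to_p\int s^2\rho\,dx=\|\widehat U\|^2$.

(c) *For every real $c$,* $\int1\{\hat g_n(x)\le c\,s(x)\}\,\rho(x)\,dx\to_pP(N(0,1)\le c)$.

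Part (c) concerns a single training sample. With high probability, the standardized errors of one fitted network are nearly standard normal across new inputs.

We will use a symmetry of white noise. If $M$ is an invertible matrix, then $|\det M|^{1/2}W(M^T\cdot)$ is again white noise. Substituting it for $W$ defines an isometry $F\mapsto F^M$ of $H$ that preserves distributions and satisfies

$$(c(D)F)^M=(c\circ M)(D)F^M,\qquad(c(D)W)^M=|\det M|^{1/2}(c\circ M)(D)W. \tag{9}$$

EXAMPLE 1. Let $f$ be a polynomial of degree at most $m$. Then $V$ is convex and invariant under $(\mu,F(W))\mapsto(-\mu,-F(-W))$, so we may take $\mu=0$. By (9), replacing $F$ by $b^{-k-d/2}F^{bI}$ multiplies $\|TF\|^2$, $L(F)$ and $\Gamma_{TF}$ by $b^{-d}$, and multiplies $\bar J(0,F)$ by $b^{-k-d/2}$. Taking $b^{k-d/2}=\lambda_0$ shows that $s^2(x)$ is exactly proportional to $\lambda_0^{-2d/(2m+1)}$. □

**3. Back-projection of stationary fields.** We use $(\cdot,\cdot)$ and $\|\cdot\|_2$ in $L^2(\mathbb R^d)$, and write $\hat v(\xi)=\int e^{-iz\cdot\xi}v(z)\,dz$. The Radon transform and its adjoint are

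$$\mathcal Ru(\alpha,\beta)=\int u(y,\alpha\cdot y+\beta)\,dy,\qquad\mathcal R^*v(y,t)=\int v(\alpha,t-\alpha\cdot y)\,d\alpha.$$

The Fourier transform of $\mathcal R^*v$ in $t$ is $\hat v(\omega y,\omega)$, and that of $\mathcal Ru$ in $\beta$ is $\hat u(-\omega\alpha,\omega)$. By Plancherel's theorem and the substitution $\eta=\omega y$, the operator $\mathcal U=\mathcal R^*\Lambda(D)$ extends to a unitary map from $L^2(dz)$ onto $L^2(dx)$.

For $G\in\mathcal K$, define the random functions

$$G^h(z)=\tau_{z/h}G_z,\qquad\Phi_hG=\mathcal UG^h.$$

Then $E\|\Phi_hG\|_2^2=\|G\|^2$. Write $u_h\approx u_h'$ if $E\|u_h-u_h'\|_2^2\to0$.

If $F_z$ are functions of $W$ with $\int E|F_z|\,dz<\infty$, then

$$\int\tau_{z/h}F_z\,dz\to\int EF_z\,dz\quad\text{in }L^1. \tag{10}$$

This follows from a variance bound when $F_z$ is the indicator of a cube times a bounded variable depending on $W$ in a bounded set. The general case follows by linearity and approximation.

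LEMMA 1. *Let $G,G'\in\mathcal K$.*

(a) $(\Phi_hG,\Phi_hG')\to_p\langle G,G'\rangle$.

(b) *Let $\chi\in C_c^\infty$, let $F\in H$ be such that $S_F$ has moments of all orders, and let $c$ be polynomially bounded and continuous almost everywhere. Then $c(hD)(\chi F)^h\approx(\chi\,c(D)F)^h$.*

(c) *For bounded measurable $\psi$,* $\psi\,\Phi_hG\approx\Phi_h(\psi^\#G)$.

(d) *For $G$ in a dense subset of $\mathcal K$, there are random functions $X_h\approx\Phi_hG$ such that, for almost every $(x^{1},\dots,x^{p})$, the $X_h(x^{j})$ converge jointly in distribution to independent $N(0,\Gamma_G(x^{j}))$ variables.*

PROOF. Part (a) follows from unitarity and (10). In (b), the spectral representation shows that the mean squared difference is

$$(2\pi)^{-d}\iint|c(\xi+h\xi')-c(\xi)|^2\,|\hat\chi(\xi')|^2\,S_F(\xi)\,d\xi\,d\xi',$$

which tends to 0 by dominated convergence.

For (d), let $c=(i\omega)^d/\Lambda$. Consider finite sums $G=\sum_i\chi_i\,c(D)F_i$ with $F_i=\int\varphi_i(z)\tau_zF_i'\,dz$. Here $\chi_i,\varphi_i\in C_c^\infty$, and $F_i'\in H$ is bounded and depends on $W$ in a bounded set. Such $F_i'$ are dense in $H$. For $\varphi\ne0$, the transfer function $c\,\bar{\hat\varphi}$ is bounded and nonzero almost everywhere, so its filter has dense range. Hence these $G$ are dense in $\mathcal K$. By (b),

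$$\Phi_hG\approx X_h:=h^{-(d-1)/2}\,\mathcal R^*v_h,\qquad v_h=(h\partial_\beta)^d\sum_i(\chi_iF_i)^h.$$

The field $v_h$ is centered, uniformly bounded and supported in a fixed compact set. Its range of dependence is $O(h)$, and it equals $\sum_i(\chi_i\partial_\beta^dF_i)^h+O(h)$.

Let $C_z$ be the covariance function of the stationary field generated by $\sum_i\chi_i(z)\partial_\beta^dF_i=\Lambda(D)G_z$. It is smooth and has compact support. Substituting $\alpha'=\alpha+hu$ in the double integral for the variance gives

$$EX_h(y,t)^2\to\iint C_{(\alpha,\,t-\alpha\cdot y)}(u,-u\cdot y)\,du\,d\alpha=\Gamma_G(y,t), \tag{11}$$

where the last step is Fourier inversion. For distinct points $(y,t)$ and $(y',t')$, the surfaces $\beta=t-\alpha\cdot y$ and $\beta=t'-\alpha\cdot y'$ come within $O(h)$ of each other, on the support of $v_h$, only for a set of $\alpha$ of measure $O(h)$. So the covariance between the two values of $X_h$ tends to 0.

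Now cut the range of $\alpha$ into cubes of side $h$. A linear combination of the $X_h(x^{j})$ becomes a sum of $O(h^{1-d})$ centered terms, each bounded by $O(h^{(d-1)/2})$, with a dependency graph of bounded degree. Such a sum has a normal limit when its variance converges and the number of terms times the cube of the bound tends to 0 [Baldi and Rinott (1989)]. The last condition holds because $d\ge2$, and (d) follows.

For these $G$, (11) and Scheffé's lemma give $E(\Phi_hG)^2\to\Gamma_G$ in $L^1(dx)$. By density, this holds for every $G\in\mathcal K$. Polarization gives $E(\psi\,\Phi_hG,\Phi_hG')\to\langle\psi^\#G,G'\rangle$. Expanding $E\|\psi\,\Phi_hG-\Phi_h\psi^\#G\|_2^2$ now proves (c). □

**4. Convergence of the objective function.** Let $\mathcal G(R)$ be the convex set of networks with $\|g\|_\rho+rJ(g)\le R$. The next lemma replaces the data by white noise. Its proof is in the Appendix.

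LEMMA 2. (a) *There is an $R_0$ such that $P(\hat g_n\in\mathcal G(R_0))\to1$.*

(b) $\sup_{g\in\mathcal G(1)}\big|\|g\|_n^2-\|g\|_\rho^2\big|\to_p0$.

(c) *For every $\delta>0$ there are a number $A_\delta$ and, for each $n$, a coupling of the data with $W$, such that for every $A\ge A_\delta$,*

$$\limsup_nP\Big(\sup_{g\in\mathcal G(1)}\big|N_n(g)-(\Phi_hW^A,\sqrt\rho\,g)\big|>\delta\Big)\le\delta.$$

We therefore compare the two truncated objective functions

$$V_h^A(g)=\|g\|_\rho^2-2(\Phi_hW^A,\sqrt\rho\,g)+\lambda_0J(f+rg),$$

$$V^A(\mu,F)=\|TF\|^2-2\langle W^A,TF\rangle+\lambda_0\bar J(\mu,F).$$

Let $V_*^A$ be the infimum of the second.

Call $F$ *elementary* if it is a finite sum $\sum_i\chi_iF_i$ with $\chi_i\in C_c^\infty(\mathcal Z)$ and $F_i\in H_0$. Every admissible field is a limit in $\mathcal K$ of elementary fields whose supports and spectra stay in fixed compact subsets of $\mathcal Z$ and $\{\omega\ne0\}$. The maps $T$, $L$ and $\bar J$ are continuous along such a sequence, so elementary fields suffice in all the infima.

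LEMMA 3. *For elementary $F$, there are random networks $g_h$ such that $\sqrt\rho\,g_h\approx\Phi_hTF$ and, for each $\mu\in\mathscr B(f)$,*

$$rJ(g_h)\le\bar J(0,F)+o_p(1),\qquad J(f+rg_h)\le\bar J(\mu,F)+o_p(1).$$

PROOF. Let $l=m+d+1$, and write $F_i=\partial_\beta^lF_i'$ with $F_i'\in H_0$. Put

$$v_h=(h\partial_\beta)^l\sum_i(\chi_iF_i')^h,\qquad g_h=r^{-1}\int a_z\,v_h(z)\,dz.$$

We have $E\int|v_h-F^h|\to0$, so (10) gives both bounds on $J$. Next, $\int a_zv_h\,dz=\mathcal R^*\partial_\beta^{-(m+1)}(\nu v_h)$. Since $r=h^k$ and $\nu$ does not depend on $\beta$,

$$g_h=\mathcal U\,\big((i\omega)^lc_*\big)(hD)\sum_i(\nu\chi_iF_i')^h.$$

The first assertion follows from Lemma 1(b) and (c). □

The matching lower bound is harder. The transfer function $c_z$ vanishes outside a cone, so the quadratic term does not control the fitted measure. We use instead an approximate subgradient of the penalty, which we construct first at a single hyperplane.

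Fix $A$ and $\mu\in\mathscr B(f)$. For $z\in\mathcal Z$, let

$$e(z)=\inf_{F\in H_0}\Big\{\|c_z(D)F-W_z^A\|^2+\lambda_0E|\mu'(z)+F|\Big\}. \tag{12}$$

Then $0\le e(z)\le\|W_z^A\|^2+\lambda_0|\mu'(z)|$. The infimum can be taken over a countable set that contains 0 and does not depend on $z$. On a large compact subset of $\mathcal Z$, choose the best of its first finitely many elements, and choose 0 elsewhere. Since $W_z^A=0$ for almost every $z\notin\mathcal Z$, dominated convergence gives

$$V_*^A+\|W^A\|^2\le\int_{\mathcal Z}e(z)\,dz+\lambda_0\|\mu^s\|_1. \tag{13}$$

Let $\mathcal Y_z=\{y:(y,\alpha\cdot y+\beta)\in\mathcal X\}$, which is a convex body. The *cone over* a set $\mathcal Y$ is $\{(\omega y,\omega):y\in\mathcal Y,\ \omega\in\mathbb R\}$.

LEMMA 4. *Let $z\in\mathcal Z$ and $\delta>0$. There are a compact set $\mathcal Y\subset\operatorname{int}\mathcal Y_z$ and a function $\zeta$ of $W$ with $|\zeta|\le1$ such that $\zeta^\circ=\zeta-E\zeta$ has compact spectrum in the cone over $\mathcal Y$, and $\Psi=\frac12\lambda_0(1/\bar c_z)(D)\zeta^\circ$ satisfies*

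$$2\langle\Psi,W_z^A\rangle-\|\Psi\|^2+\lambda_0\mu'(z)E\zeta\ge e(z)-\delta. \tag{14}$$

PROOF. Take $y_0\in\operatorname{int}\mathcal Y_z$ and $\mathcal Y=y_0+\gamma(\mathcal Y_z-y_0)$ with $0<\gamma<1$. Let $\Pi$ be the spectral projection onto the cone over $\mathcal Y$. Let $e_\gamma$ be the infimum (12) with its first term replaced by $\|\Pi(c_z(D)F-W_z^A)\|^2$.

We first show that $e_\gamma\to e(z)$ as $\gamma\uparrow1$. The map $M(\eta,\omega)=(\omega y_0+\gamma(\eta-\omega y_0),\omega)$ takes the cone over $\mathcal Y_z$ onto the cone over $\mathcal Y$. On the first cone, $c_z/(c_z\circ M)\to1$ uniformly, because $\rho$ is positive and uniformly continuous on $\mathcal X$. By (9), $(\Pi W_z^A)^M\to W_z^A$ in $H$. Hence, uniformly in $F\in H_0$,

$$\|c_z(D)F^M-W_z^A\|\le(1+o(1))\,\|\Pi(c_z(D)F-W_z^A)\|+o(1).$$

Since $F^M\in H_0$ has the same law as $F$, and $e_\gamma\le e(z)$, the claim follows. Fix $\gamma$ with $e_\gamma>e(z)-\delta$.

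We now use Fenchel duality in the following form [Ekeland and Temam (1976)]. The infimum of a nonnegative continuous convex function over a linear subspace of a Hilbert space equals the maximum of minus its conjugate over the orthogonal complement. Apply this to

$$(G,F)\mapsto\|G-\Pi W_z^A\|^2+\lambda_0E|\mu'(z)+F|$$

on $\Pi H\times L^2(W)$, with the subspace $\{(\Pi c_z(D)F,F):F\in H_0\}$. Write the maximizer as $(-2\Psi,\lambda_0\zeta)$. Then $\Psi\in\Pi H$, $|\zeta|\le1$, the left side of (14) equals $e_\gamma$, and

$$\lambda_0E(\zeta F)=2\langle\Psi,c_z(D)F\rangle\quad\text{for all }F\in H_0.$$

Thus $\zeta^\circ$ has spectrum in the cone over $\mathcal Y$, and $\Psi$ has the stated form. Finally, filter $\zeta$ and $\Psi$ by a probability density whose Fourier transform has compact support. This preserves $|\zeta|\le1$, and (14) still holds if the density is sufficiently concentrated. □

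The field generated by $\zeta$ has smooth paths bounded by 1, so it can be integrated against any finite measure. The next lemma shows that the integral is asymptotically determined by the function that the measure represents on $\mathcal X$.

LEMMA 5. *Let $\zeta$ and $\mathcal Y$ be given by Lemma* 4 *at $z_0$. Let $\chi\in C_c^\infty$ be supported sufficiently near $z_0$, and put $\Psi_z^\chi=\frac12\lambda_0\chi(z)(1/\bar c_z)(D)\zeta^\circ$. For every $R$,*

$$\lambda_0\int(\chi\zeta^\circ)^h\,d\pi=2(\Phi_h\Psi^\chi,\sqrt\rho\,g)+o_p(1),$$

*uniformly over networks $g$ and measures $\pi\in\mathscr B(rg)$ with $\|g\|_\rho+\|\pi\|_1\le R$.*

PROOF. Choose $\psi\in C_c^\infty(\operatorname{int}\mathcal Y_{z_0})$ with $0\le\psi\le1$ and $\psi=1$ near $\mathcal Y$, and put $\tilde\psi(\xi)=\psi(\eta/\omega)$. By convexity, there are $t_0>0$ and a neighborhood of $z_0$ such that

$$(y,\alpha\cdot y+\beta+t)\in\operatorname{int}\mathcal X$$

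whenever $y\in\operatorname{supp}\psi$, $|t|\le t_0$ and $z$ is in the neighborhood. Let $\chi$ be supported there. Put $\chi_1=\chi/\nu$ and

$$v=(\chi_1\zeta^\circ)^h,\qquad u=\psi\,\mathcal R^*\Lambda^2(D)v.$$

Fourier inversion gives $\mathcal Ru=\tilde\psi(D)v$ and $u=\mathcal U(\tilde\psi\Lambda)(D)v$.

We claim that $\sup|\mathcal Ru-v|\to_p0$. The supremum is at most $\int(1-\tilde\psi)|\hat v|$, and

$$E|\hat v(\xi)|^2=\int|\hat\chi_1(\xi-\xi'/h)|^2\,S_{\zeta^\circ}(\xi')\,d\xi'\to0$$

for each $\xi$. Where $\tilde\psi\ne1$, the distance from $\xi$ to the cone over $\mathcal Y$ is at least a constant times $|\xi|$. There the last integral is $O((1+|\xi|)^{-2d-2})$ uniformly in $h$. Dominated convergence proves the claim.

Next we localize $u$ inside $\mathcal X$. The operator $\Lambda^2(D)$ is convolution in $\beta$ with a homogeneous distribution of degree $-d$. Split this distribution as $K_1+K_2$, where $K_1$ is supported in $[-t_0,t_0]$ and $K_2$ is a smooth function that is bounded together with its derivatives. Correspondingly, $u=u_1+u_2$. The function $u_1$ is smooth and supported in $\mathcal X$, while

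$$u_2(y,t)=\psi(y)\int K_2(t-\alpha\cdot y-\beta)\,v(z)\,dz.$$

The test functions in this integral form a bounded equicontinuous family. Thus (10) gives $\sup|u_2|\to_p0$. Also $\partial_t^{m+1}u_2$ is uniformly bounded. In particular, $\sup|\mathcal Ru_1-v|\to_p0$.

Let $u_*=r(-\partial_t)^{m+1}u_1$. This function is orthogonal to polynomials of degree at most $m$ and to the $a_\theta$ with $w_d=0$. For all other hidden units, $(u_*,a_z)=r\nu(z)\mathcal Ru_1(z)$. Hence

$$(u_*,g)=\int\nu\,\mathcal Ru_1\,d\pi=\int(\chi\zeta^\circ)^h\,d\pi+o_p(1)$$

uniformly. On $\mathcal X$, the function $u_*$ differs by $O(r)$ from

$$r(-\partial_t)^{m+1}u=\mathcal U\,(\tilde\psi/\bar c_*)(hD)v\approx(2/\lambda_0)\sqrt\rho\,\Phi_h\Psi^\chi,$$

where the last step uses Lemma 1(b) and (c). □

LEMMA 6. *For every $A$ and $R$,* $\inf_{g\in\mathcal G(R)}V_h^A(g)\ge V_*^A-o_p(1)$.

PROOF. Fix $\delta>0$ and $\mu\in\mathscr B(f)$. In this proof $C$ depends only on $A$, $d$ and $\lambda_0$.

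Almost every $z_0\in\mathcal Z$ is a Lebesgue point of $e$, $\mu'$ and $W^A$ at which $|\mu^s|$ has density 0. Apply Lemma 4 at such a point. The map $z\mapsto(1/\bar c_z)(D)\zeta^\circ$ is continuous near $z_0$. So, for every sufficiently small ball $B$ centered at $z_0$, we have $|\mu^s|(B)\le\delta|B|$, and there is a $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ such that Lemma 5 applies and

$$2\langle\Psi^\chi,W^A\rangle-\|\Psi^\chi\|^2+\lambda_0E\zeta\int\chi\mu'\,dz\ge\int_Be\,dz-2\delta|B|.$$

By Vitali's covering theorem, finitely many disjoint balls $B_i$ of this kind fill $\mathcal Z\cap\{|z|<A\}$, apart from a set on which $\int\|W_z^A\|^2dz\le\delta$. Let $\zeta_i$ and $\chi_i$ belong to $B_i$. Put $\Psi=\sum_i\Psi^{\chi_i}$ and

$$j(\tilde\mu)=\sum_iE\zeta_i\int\chi_i\,d\tilde\mu+\int\Big(1-\sum_i\chi_i\Big)\,d|\tilde\mu|.$$

Sum over the balls, and use $e\le\|W_z^A\|^2+\lambda_0|\mu'|$ outside them. Together with (13), this gives

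$$\lambda_0j(\mu)-\|W^A-\Psi\|^2\ge V_*^A-C\delta. \tag{15}$$

Now let $g\in\mathcal G(R)$, and let $\tilde\mu\in\mathscr B(f+rg)$ have minimal norm. Since $|\zeta_i|\le1$,

$$J(f+rg)\ge j(\tilde\mu)+\sum_i\int(\chi_i\zeta_i^\circ)^h\,d(\tilde\mu-\mu)+\sum_i\int(\chi_i\zeta_i^\circ)^h\,d\mu.$$

The last sum is at least $-C\delta-o_p(1)$, by (10) and the bounds on $|\mu^s|(B_i)$. Lemma 5 applies to the first sum. Therefore, uniformly in $g$,

$$\begin{aligned}V_h^A(g)&\ge\|g\|_\rho^2-2\big(\Phi_h(W^A-\Psi),\sqrt\rho\,g\big)+\lambda_0j(\tilde\mu)-C\delta-o_p(1)\\&\ge\lambda_0j(\tilde\mu)-\|W^A-\Psi\|^2-C\delta-o_p(1).\end{aligned}$$

The second line follows by completing the square and using Lemma 1(a). The function $j$ is weak-star lower semicontinuous. By (15), $V_h^A(g)\ge V_*^A-C\delta-o_p(1)$ whenever $\tilde\mu$ lies in a certain open neighborhood of $\mu$.

Finitely many of these neighborhoods cover the weak-star compact set $\{\mu\in\mathscr B(f):\|\mu\|_1\le J(f)+R\}$. For large $n$, their union contains every $\tilde\mu$ arising from $\mathcal G(R)$. Indeed, $\|\tilde\mu\|_1\le J(f)+R$ and $\|rg\|_\rho\le rR\to0$, so every limit point of such measures belongs to that compact set. Since $\delta$ is arbitrary, the lemma follows. □

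PROOF OF THEOREM 1. We first remove the truncation from the limiting problem. Let $\delta<1/2$, let $A\ge A_\delta$, and let $F$ be elementary. Apply Lemma 2(c) to the networks $g_h$ of Lemma 3, once with $A$ and once with a truncation level large enough to define $L(F)$. Both bounds hold with probability bounded away from 0. By Lemma 1(a), the two Gaussian functionals have nonrandom limits, and so

$$|L(F)-\langle W^A,TF\rangle|\le2\delta\big(\|TF\|+\bar J(0,F)\big).$$

This extends to admissible $F$. Jensen's inequality gives $\|\mu\|_1\le\bar J(\mu,F)$, and hence $\bar J(0,F)\le2\bar J(\mu,F)$. Thus

$$|V-V^A|\le4\delta\big(\|TF\|+2\bar J(\mu,F)\big). \tag{16}$$

One small choice of $\delta$ shows that $V\ge\|TF\|^2-C\|TF\|+\frac12\lambda_0\bar J(\mu,F)$. By (16), a bound of the same form holds for $V^A$, uniformly in large $A$. Therefore $V_*$ is finite and $V_*^A\to V_*$.

The value of $V$ at the midpoint of two pairs is at most the average of their values minus $\frac14\|TF-TF'\|^2$. This gives the existence and uniqueness of $\widehat U$. It also gives $\|TF-\widehat U\|^2\le2(V(\mu,F)-V_*)$.

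We next approximate the estimator. Given $\delta>0$, choose $\mu$ and an elementary $F$ with $V(\mu,F)\le V_*+\delta$, and let $g_h$ be as in Lemma 3. Choose $R$ so that $\hat g_n$ and $g_h$ lie in $\mathcal G(R)$ with probability tending to 1. Then choose $A$ and a coupling so that:

1. $V^A(\mu,F)=V(\mu,F)$ and $V_*^A\ge V_*-\delta$;
2. $\sup_{\mathcal G(R)}|V_n-V_h^A|\le\delta$ on an event of probability at least $1-\delta-o(1)$.

On this event, $V_n(g_h)$ and $V_n(\hat g_n)$ are both at most $V_*+2\delta+o_p(1)$. By Lemma 6, the value of $V_n$ at their midpoint is at least $V_*-2\delta-o_p(1)$. The midpoint inequality for $V_n$ gives $\|\hat g_n-g_h\|_n^2\le16\delta+o_p(1)$. Using Lemmas 1(a), 2(b) and 3, we conclude that

$$\limsup_nP\Big(\|\sqrt\rho\,\hat g_n-\Phi_h\widehat U\|_2>6\sqrt\delta\Big)\le\delta. \tag{17}$$

Part (b) follows from (17) and Lemma 1(a), since $\Gamma_{\widehat U}$ vanishes outside $\mathcal X$.

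For (a), take $G$ and $X_h$ as in Lemma 1(d) with $\|G-\widehat U\|\le\delta<1$. By (17),

$$\limsup_n\int_{\mathcal X}E\min\big(1,|\hat g_n-X_h/\sqrt\rho|\big)\,dx\le C\sqrt\delta.$$

The limiting standard deviation $(\Gamma_G/\rho)^{1/2}$ of $X_h/\sqrt\rho$ is within $C\delta$ of $s$ in $L^2(\mathcal X)$. Apply Lemma 1(d) and dominated convergence, and then let $\delta\to0$.

To prove positivity, suppose that $s=0$ on a set $\mathcal E\subset\mathcal X$ of positive measure. Then $1_{\mathcal E}^\#\widehat U=0$. For compact $K\subset\mathcal Z$ and $b>0$, define

$$G_z=1_K(z)\,\big((\sigma1_{\mathcal E})_z1_{\{b\le|\omega|\le2b\}}\big)(D)W.$$

By Fubini's theorem and homogeneity, we can choose $K$ so that $\|G\|^2=cb^d$ with $c>0$. We have $G=TF'$ for an admissible $F'$ with $\bar J(0,F')\le Cb^{k+d/2}$. Moreover, $L(F')=\|G\|^2$ and $\langle\widehat U,G\rangle=0$. Adding $F'$ to a minimizing sequence gives

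$$V_*\le V_*-cb^d+C\lambda_0b^{k+d/2}.$$

Since $k>d/2$, this is false for small $b$. Hence $s>0$ almost everywhere.

Finally, by (a) with $p=2$, every subsequence has a further subsequence along which the joint law converges for almost every pair of points. The first two moments of the integral in (c) therefore converge to the stated probability and its square. This proves (c). □

**5. Standard errors.** The function $s$ depends on $f$, $\rho$ and $\sigma$ through (8), but it need not be computed. Because the limit has mean zero, independent fits measure the whole error and not just its variable part. The constructions below are those of Ibragimov and Müller (2010) and, in essence, Politis and Romano (1994). Theorem 1 supplies the limit law that they require.

Take $\lambda_n$ nonrandom. Form $M$ disjoint groups of $n'=\lfloor n/M\rfloor$ observations, and let $\hat f^{(j)}$ be the fit to group $j$ with penalty $\lambda_{n'}$. Write $q_u$ for the standard normal quantile of order $u$. In this section, $1-\alpha$ is the confidence level.

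THEOREM 2. *Assume the conditions of Theorem* 1.

(a) *Let $M\ge2$ be fixed, and let $I_n(x)$ be the Student interval of level $1-\alpha$ computed from $\hat f^{(1)}(x),\dots,\hat f^{(M)}(x)$. Then*

$$\int_{\mathcal X}\big|P(f(x)\in I_n(x))-(1-\alpha)\big|\,dx\to0. \tag{18}$$

(b) *Let $M\to\infty$ and $n'\to\infty$, and put*

$$\hat s_n(x)=\frac{\operatorname{median}_j|\hat f^{(j)}(x)-\hat f_n(x)|}{q_{3/4}\,r_{n'}},\qquad I_n(x)=\hat f_n(x)\pm q_{1-\alpha/2}\,r_n\hat s_n(x).$$

*Then* (18) *holds, and* $\int1\{f(x)\in I_n(x)\}\,\rho(x)\,dx\to_p1-\alpha$.

PROOF. By Theorem 1(a), every subsequence has a further subsequence along which $\hat g_n(x)$ and $\hat g_{n'}(x)$ both converge in distribution to $N(0,s^2(x))$ for almost every $x$. Fix such an $x$ with $s(x)>0$.

In (a), the $M$ normalized errors are independent, so their Student statistic converges to $t_{M-1}$.

In (b), $r_n/r_{n'}\to0$, so replacing $\hat f_n(x)$ by $f(x)$ changes $\hat s_n(x)$ by $o_p(1)$. We are left with the median of $M$ i.i.d. variables whose law converges to that of $|N(0,s^2(x))|$. Hence $\hat s_n(x)\to_ps(x)$.

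In both cases the coverage at $x$ tends to $1-\alpha$, and dominated convergence gives (18). The last assertion follows from Theorem 1(c) and the convergence of $\hat s_n$. □

**6. Other issues.**

*Nonlinearity.* The normal limit does not arise because $\widehat U$ is linear in $W$. Adding small multiples of an admissible $F$ to a minimizing sequence gives, for large $A$,

$$2|\langle\widehat U-W^A,TF\rangle|\le\lambda_0\int E|F_z|\,dz.$$

Let $\varphi$ be real, even and smooth, with compact support in $\{\omega\ne0\}$. Its filter is bounded on $L^1(W)$. By duality, $(\varphi\bar c_z)(D)(\widehat U_z-W_z^A)$ is then a bounded random variable for almost every $z\in\mathcal Z$ and all large $A$. If $\widehat U_z$ were linear in $W$, this variable would be a bounded centered Gaussian, and hence 0. Since $\varphi$ is arbitrary, $\widehat U_z$ would have spectral density $(2\pi)^{-d}\sigma_z^2$, which is not integrable. So $\widehat U_z$ is nonlinear for almost every $z\in\mathcal Z$.

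*Scope.* The convergence in Theorems 1 and 2 is in measure with respect to $x$. We make no claim about a prescribed point, such as one on a crease of $f$ or on the boundary of $\mathcal X$. The results are for each fixed $f$, and no uniformity over balls of $J$ is asserted. They concern global minimizers of (3), exact or approximate, and do not address whether a particular training algorithm finds one. Nonconvex bridge penalties are not covered, since both the duality argument and the midpoint inequality rely on convexity.

## APPENDIX

Fix $\kappa\ge1$ and let $\ell=h/\kappa$. Let $\mathcal P$ be the space of functions on $\mathcal X$ that are polynomials of degree at most $m$ on each cube of a grid of side $\ell$. Call an event *negligible* if its probability is $O(n^{-j})$ for every $j$.

The following estimate combines local polynomial approximation of the dictionary, in the spirit of Siegel and Xu (2024), with Maurey's sampling argument as used by Bellec (2019).

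LEMMA A. *Let $Q$ be a probability measure on $\mathcal X$ that gives mass at most $C_0\ell$ to every slab of width $\ell$, and let $\Pi$ be the $L^2(Q)$ projection onto $\mathcal P$. Let $N$ be a random continuous linear functional on $L^2(Q)$ such that $h^{-d/2}N(u)$ is sub-Gaussian with constant $C_0\|u\|_Q$ for every $u$. Outside a negligible event, whenever the norm of $N$ is at most $n$,*

$$|N(u)|\le C\kappa^{d/2}\|u\|_Q,\qquad|N(g-\Pi g)|\le C\Big(\frac{\log2\kappa}\kappa\Big)^{1/2}\big(\|g\|_Q+rJ(g)\big)$$

*for all $u\in\mathcal P$ and all networks $g$. The constant $C$ does not depend on $\kappa$.*

PROOF. By a net argument, the squared norm of $N$ on a fixed subspace of dimension $M$ exceeds $Ch^d(M+t)$ with probability at most $e^{-t}$. Since $\dim\mathcal P\le C\ell^{-d}$, the first bound follows.

The function $a_\theta$ is a polynomial on every cube that its hyperplane misses. The remaining cubes lie in a slab of width $C\ell$. Consequently, for $|\theta-\theta'|\le3\ell$,

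$$\|(I-\Pi)a_\theta\|_Q\le C\ell^{m+1/2},\qquad\|(I-\Pi)(a_\theta-a_{\theta'})\|_Q\le C\ell^{m-1/2}|\theta-\theta'|.$$

Chain along maximal $2^{-l}\ell$-separated subsets of $\Theta$, for $0\le l\le\lceil3\log_2n\rceil$. This writes $(I-\Pi)a_\theta$ as $\sum_lv_l(\theta)$ plus a remainder of norm $O(n^{-3})$. Here $\|v_l(\theta)\|_Q\le C2^{-l}\ell^{m+1/2}$, and $v_l$ takes at most $n_l=C(2^l/\ell)^d$ values.

Suppose that $\|g\|_Q+rJ(g)\le1$, and take $\mu\in\mathscr B(g)$ with $\|\mu\|_1\le1/r$. Estimate each $\int v_l\,d\mu$ without bias from

$$M_l=\lceil h^{-d}/(\kappa2^l)\rceil$$

independent draws from $|\mu|/\|\mu\|_1$, and let $\bar g$ be the sum of these estimates. Its mean is within $O(n^{-3}/r)$ of $(I-\Pi)g$. Since $2k=2m+1+d$, its variance is at most

$$C\sum_lr^{-2}4^{-l}\ell^{2m+1}/M_l\le C\kappa^{-2m}.$$

Thus $E\|\bar g\|_Q\le C$.

Whatever $g$ is, $\bar g$ lies in one of a fixed family of subspaces, each spanned by at most $M_l$ values of $v_l$ for every $l$. For large $n$, their dimensions and the logarithm of their number are at most

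$$C\sum_lM_l\log(2+n_l/M_l)\le Ch^{-d}\kappa^{-1}\log2\kappa.$$

By a union bound, outside a negligible event $N$ has norm at most $C(\kappa^{-1}\log2\kappa)^{1/2}$ on all these subspaces. Averaging $N(\bar g)$ over the draws gives the second bound. □

PROOF OF LEMMA 2. Slabs form a Vapnik–Chervonenkis class, and $n\ell^2$ grows like a power of $n$. So the empirical measure satisfies the slab condition outside a negligible event, with $C_0$ independent of $\kappa$. Lemma A then applies to $N_n$ conditionally on the design.

*Part* (b). Let $\mathcal P^\circ$ consist of the members of $\mathcal P$ that vanish on cubes not contained in $\mathcal X$. Define

$$\Delta=\sup\Big\{\big|\|g+u\|_n^2-\|g+u\|_\rho^2\big|:\ g\in\mathcal G(1),\ u\in\mathcal P^\circ,\ \|u\|_\rho\le1\Big\}.$$

The functions $rg$ are uniformly Lipschitz and satisfy $\|rg\|_\rho\le r$, so they tend to 0 uniformly. Also $r\sup|u|\le Cr\ell^{-d/2}\to0$. Hence $\sup|g+u|\le b_n/r$ for some $b_n\to0$.

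Let $N_n'$ be $N_n$ with independent random signs in place of $\sigma(x_i)\varepsilon_i$. Symmetrization and contraction [Ledoux and Talagrand (1991)], followed by Lemma A, give

$$E\Delta\le Cb_n\,E\sup|N_n'(g+u)|\le C_\kappa b_n\big(1+\sqrt{E\Delta}\big).$$

The negligible event does not matter here, because the supremum is always bounded by a power of $n$. Thus $E\Delta\to0$, which proves (b). By polarization, the empirical and true inner products of $g$ and $u$ also agree up to $o_p(1)$, uniformly.

*Part* (a). Fix $\kappa$ so large that the coefficient in the second bound of Lemma A is below $\lambda_0/8$. Use $V_n(\hat g_n)\le V_n(0)+o_p(1)$ and $rJ(\hat g_n)\le J(\hat f_n)+J(f)$. With probability tending to 1,

$$\|\hat g_n\|_n^2+\tfrac12\lambda_0J(\hat f_n)\le C(1+\|\hat g_n\|_n).$$

So $\|\hat g_n\|_n+rJ(\hat g_n)$ is bounded by a constant. By homogeneity, $\|g\|_\rho^2\le\|g\|_n^2+\Delta(\|g\|_\rho+rJ(g))^2$ for every network $g$, and (a) follows.

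*Part* (c). Choose $\kappa$ so that the coefficient in the second bound of Lemma A is below $\delta/4$. Up to this error, $N_n(g)$ is the empirical inner product of $g$ with the element of $\mathcal P$ that represents $N_n$. Only $O(\ell^{1-d})$ cubes meet the boundary of $\mathcal X$. They contribute $O(h^d\ell^{1-d})=o(1)$ to the expected squared norm of this element, and can be discarded.

On an interior cube $S$, let $e_S$ be the vector formed by an $L^2(\rho)$-orthonormal basis of polynomials. Then $\sup|e_S|\le C\ell^{-d/2}$. The representing element has coefficients $h^{d/2}\Sigma_S^{-1}Z_S$, where $\Sigma_S$ is the empirical Gram matrix and

$$Z_S=n^{-1/2}\sum_i\sigma(x_i)\varepsilon_ie_S(x_i).$$

Since $n\ell^d$ grows like a power of $n$, Bernstein's inequality shows that $\Sigma_S\to_pI$ uniformly in $S$. It also shows that the conditional covariance of $Z_S$ is uniformly within $o_p(1)$ of $\int\sigma^2e_Se_S^T\rho$.

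Given the design, the $Z_S$ are independent weighted sums with uniformly vanishing weights. By Lindeberg's theorem and convergence of second moments, their quadratic Wasserstein distances to $N(0,\int\sigma^2e_Se_S^T\rho)$ tend to 0 uniformly. Couple them independently with such normal vectors. Realize those vectors as $B(\sigma\sqrt\rho\,e_S)$, where $B$ is white noise on $x$-space. There are $O(h^{-d})$ cubes, so the proof of (b) gives

$$\sup_{g\in\mathcal G(1)}\Big|N_n(g)-h^{d/2}\sum_SB(\sigma\sqrt\rho\,e_S)\cdot\!\int e_Sg\rho\Big|\le\frac\delta4+o_p(1), \tag{19}$$

where the sum is over interior cubes.

Define the white noise $W$ by $W(v)=B\big(\mathcal U[h^{-d/2}v(\cdot/h)]\big)$, and consider the contraction

$$\mathcal M=\mathcal U\,1_{\{|\xi|\le A\}}(hD)\,1_{\{|z|\le A\}}\,\mathcal U^*.$$

With $G_z=1_{\{|z|\le A\}}1_{\{|\xi|\le A\}}(D)W$, we have $(\Phi_hG,u)=h^{d/2}B(\mathcal Mu)$ for each $u\in L^2$. Lemma A therefore applies to the functional $g\mapsto(\Phi_hG,\sigma\sqrt\rho\,g)$, with $Q$ the true law of the inputs and constants that do not depend on $A$. Also $\sigma\Phi_hG\approx\Phi_hW^A$ by Lemma 1(c). Hence (19) remains true when $N_n(g)$ is replaced by $(\Phi_hW^A,\sqrt\rho\,g)$ and $B$ by $B\circ\mathcal M$.

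The two resulting sums differ by a linear functional of $g$ whose expected squared norm is at most

$$C\kappa^d\max_S\|(I-\mathcal M)\sigma\sqrt\rho\,e_S\|_2^2.$$

It remains to show that the upper limit of this maximum, as $n\to\infty$, tends to 0 as $A\to\infty$.

Up to a uniform $o(1)$ in $L^2$, each coordinate of $\sigma\sqrt\rho\,e_S$ has the form $u=h^{-d/2}u_0((\cdot-x_S)/h)$. Here $u$ is supported in $S$, and $u_0$ ranges over a fixed compact subset of $L^2$, consisting of polynomials on a cube of side $1/\kappa$. We have

$$\|(I-\mathcal M)u\|_2\le\|1_{\{|\xi|>A\}}(hD)\,\mathcal U^*u\|_2+\|1_{\{|z|>A\}}\,\mathcal U^*u\|_2.$$

The spectrum of $\mathcal U^*u$ lies in $\{|\eta|\le b_0|\omega|\}$. So the first term is controlled by the $L^2$ mass of $\hat u_0$ on $\{|\omega|>A/(1+b_0)\}$, which is uniformly small for large $A$.

For the second term, recall that $\mathcal U^*=\Lambda(D)\mathcal R$. The mass of $\mathcal U^*u$ on $\{|\alpha|>A'\}$ is a constant times that of $\hat u_0$ on $\{|\eta|>A'|\omega|\}$, which is uniformly small for large $A'$. For $|\alpha|\le A'$, the function $\mathcal Ru(\alpha,\cdot)$ is supported in $\{|\beta|\le b_0(1+A')\}$ and has $L^1$ norm $O(h^{d/2})$. Away from 0, the kernel of $\Lambda(D)$ is $O(|\beta|^{-(d+1)/2})$. Thus the mass of $\mathcal U^*u$ on $\{|\alpha|\le A',\ |\beta|>b_0(1+A')+1\}$ is $O(h^d)$. Choosing first $A'$ and then $A$ large, and applying Markov's inequality, completes the proof. □
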